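# State-agnostic work extraction with (almost) no quantum memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, the least dissipation with which work can be extracted from $N$ sequentially arriving copies of an unknown pure qubit state. For an agent with classical memory it is of order $\ln^2N$. This removes a logarithm from the bound of Lumbreras, Huang, Hu, Gu and Tomamichel, in their model, and no further improvement is possible there. A small quantum memory overcomes this limit. With $M$ levels, the optimal dissipation is of order $\ln N$ times the $M$-fold iterated logarithm of $N$. One qubit of memory therefore gives $\ln N\ln\ln N$, and $\log^*N$ levels match, up to a constant factor, an engine that processes all copies jointly. We also find the corresponding hierarchy in every finite dimension.

**Introduction**—How much work must an engine give up when its fuel consists of $N$ copies of an unknown pure state, delivered one at a time? A known pure qubit with degenerate levels yields $\beta^{-1}\ln2$ at inverse temperature $\beta$ [2]. The same rate is asymptotically achievable without knowing the state [3], so the question concerns a sublinear deficit, the *cumulative dissipation*.

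Two extreme cases have been studied. An engine that acts jointly on all $N$ qubits loses $\beta^{-1}\ln(N+1)$ [4,5]. For an engine that consumes each qubit before the next one arrives, Lumbreras, Huang, Hu, Gu and Tomamichel [1] achieved

$$W_{\rm diss}(N)=O\big(\beta^{-1}\ln^2N\,\ln(N/\delta)\big)\tag{1}$$

with probability $1-\delta$. Their protocol runs a bandit algorithm with small cumulative infidelity [6], and that learning problem has since been treated in higher dimensions [7,8]. We know of no bound on sequential dissipation that improves on Eq. (1). The gap between the two cases prompts a question: *is there an intrinsic cost to working sequentially, and how much quantum memory removes it?*

We show that there is such a cost, and that each additional level of memory replaces the overhead factor by its logarithm. The upper bound comes from a coherent counter that reveals how many excitations occurred while hiding when they occurred. The lower bound comes from an entropy inequality for the optimal cloner on inputs of bounded rank. For classical memory, the lower bound on the mean also follows by summing the prediction risk computed by Hayashi, Dasgupta and Warsi [9].

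**Extracting work from a forecast**—The source emits a $d$-level system $A$ in an unknown pure state $\psi$. As in [1], Hamiltonians are degenerate and thermal operations are taken in the quasi-static limit.

In round $k$ of the protocol of [1], the agent chooses a state $\sigma_k=\sum_xq_k(x)|e_x\rangle\langle e_x|$. With probability $|\langle e_x|\psi\rangle|^2$, the battery gains $\beta^{-1}(\ln d+\ln q_k(x))$ and thereby reveals $x$. We call $q_k$ the *forecast*. For qubits, $e_0$ is the chosen direction and $q_k=(1-\epsilon_k,\epsilon_k)$. The quantity bounded in Eq. (1) is

$$W_{\rm diss}(N)=\beta^{-1}\sum_{k=1}^N \mathrm D(\psi\|\sigma_k).$$

We also let the agent keep a quantum register $Q$, of dimension at most $M$, between rounds. It starts maximally mixed, so it supplies no free energy. Classical memory and private randomness are unrestricted. Round $k$ proceeds as follows.

1. The agent receives a copy of $\psi$.
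2. Using the earlier outcomes, it chooses finitely many operators $K_x:Q\otimes A\to Q$ with $\sum_xK_x^\dagger K_x=\mathbb 1$, and a forecast $q_k$.
3. The instrument $\{K_x\}$ produces an outcome $x_k$, and the battery gains $\beta^{-1}(\ln d+\ln q_k(x_k))$.

Appendix D implements this round with a unitary, an ancilla whose preparation is paid for, and the thermal routine of [1]. Compared with an agent who knows $\psi$, the work lost is $\beta^{-1}\Lambda_N$, where

$$\Lambda_N=-\sum_{k=1}^N\ln q_k(x_k).$$

We call $\Lambda_N$ the *loss*, and define the optimal dissipation as

$$W^*_d(N,M)=\beta^{-1}\inf_{\text{protocols}}\ \sup_\psi\ \mathbb E[\Lambda_N].$$

The model of [1] is the case $M=1$, $K_x=\langle e_x|$, for which $\mathbb E[\Lambda_N]=\beta\,\mathbb E[W_{\rm diss}(N)]$.

**Extracting work with a classical memory**—We first describe the mechanism informally for qubits. After about $n$ copies, the state can be known to infidelity of order $1/n$. Measuring the next $n$ copies near the current estimate produces $O(1)$ *excitations*, meaning outcomes other than $e_0$. The counts from a constant number of such batches halve the error with constant probability. Instead of making each step reliable by repetition, we let the agent backtrack, as in noisy binary search [10]. Then $O(\ln N)$ excitations occur in total. Each was forecast with probability about $1/n$ and costs about $\ln n$, which gives $O(\ln^2N)$.

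**Extracting work with a quantum memory**—The cost $\ln n$ pays for the *time* of an excitation, which says nothing about $\psi$. A quantum memory can avoid learning that time. All positions of an excitation have the same amplitude, so their superposition fits into one memory level. The same symmetry underlies the compression of identical copies [11], and small coherent memories have been used to gather information for state discrimination [12].

With one qubit of memory, we store an excitation and read the memory only $b$ times per batch. An excitation now costs $\ln b$. With probability $O(1/b)$ a second one arrives before the readout, and we pay $\ln n$. Choosing $b\approx\ln n$ gives $O(\ln\ln n)$ per batch. A third level lowers the price of such a collision from $\ln n$ to $\ln\ln n$, so that $b\approx\ln\ln n$ suffices, and the argument repeats.

**Main Result**—Put $L_1(x)=\max\{1,\ln x\}$ and $L_{r+1}(x)=L_1(L_r(x))$. Let $\log^*N$ be the least $r$ with $L_r(N)=1$. Throughout, $c$ and $C$ denote positive universal constants.

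**Theorem 1.** *For all $N\ge2$ and $M\ge1$,*

$$\tfrac1{64}\,\ln N\;L_M(N)\ \le\ \beta\,W_2^*(N,M)\ \le\ C\,\ln N\;L_M(N).$$

In particular, the dissipation is $O(\beta^{-1}\ln N)$ exactly when $M\ge\log^*N-O(1)$. For $M=1$ we also sharpen Eq. (1) in its original form.

**Theorem 2.** *In the qubit model of [1] there is an explicit randomized protocol, independent of $N$ and $\delta$, such that for every $\psi$, $N\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$W_{\rm diss}(N)\le C\beta^{-1}\ln N\,\ln(N/\delta).$$

*Conversely, for every protocol in that model and every $N\ge2$, there is a $\psi$ for which $W_{\rm diss}(N)\ge c\beta^{-1}\ln^2N$ with probability at least $3/4$.*

In higher dimensions the order changes only at certain memory sizes. These are the dimensions $d_\ell=\binom{\ell+d-1}{d-1}$ of the symmetric subspaces $\mathrm{Sym}^\ell(\mathbb C^d)$.

**Theorem 3.** *Let $d\ge2$, $\ell\ge0$ and $d_\ell\le M<d_{\ell+1}$. There is $c_{d,\ell}>0$ such that for all $N\ge2$,*

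$$c_{d,\ell}\,\ln N\;L_{\ell+1}(N)\ \le\ \beta\,W_d^*(N,M)\ \le\ Cd\,\ln(2+N/d)\,\big(L_{\ell+1}(N)+\ln d\big).$$

*For $M=1$ and $N\ge d$, we have $\beta W_d^*(N,1)=\Theta\big(d\ln N\ln(2+N/d)\big)$ with universal constants.*

Appendices A and B prove the upper bounds, and Appendix C proves the lower bounds. Appendix D shows that erasing the measurement record at most doubles the loss. It also extends the lower bounds of Theorems 1 and 3 to arbitrary cyclic machines with the same memory.

**Conclusion and outlook**—The price of processing an unknown pure qubit sequentially is the factor $L_M(N)$. It equals $\ln N$ for a classical agent and becomes constant with about $\log_2\log^*N$ qubits of memory. Our upper-bound constants are large, and we have not optimized them. The sharp leading constants, the joint dependence on $d$ and $M$, and the analogous trade-off for mixed states are left open.

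### References

[1] J. Lumbreras, R. C. Huang, Y. Hu, M. Gu and M. Tomamichel, *Quantum state-agnostic work extraction (almost) without dissipation*, arXiv:2505.09456.

[2] P. Skrzypczyk, A. J. Short and S. Popescu, Nat. Commun. **5**, 4185 (2014).

[3] K. Watanabe and R. Takagi, *Universal work extraction in quantum thermodynamics*, arXiv:2504.12373.

[4] H. Zhao, Y. Zhang and J. Preskill, *Learning to erase quantum states: thermodynamic implications of quantum learning theory*, arXiv:2504.07341.

[5] G. B. Bagci and A. C. Günhan, *Work extraction from monitored quantum trajectories with a finite quantum memory*, arXiv:2612.21770, Sec. V.

[6] J. Lumbreras, M. Terekhov and M. Tomamichel, *Learning pure quantum states (almost) without regret*, arXiv:2406.18370.

[7] J. Lumbreras and M. Tomamichel, *Learning pure quantum states in any dimension (almost) without regret*, arXiv:2605.09019.

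[8] S. Senge, arXiv:2612.01141, Sec. 10.30.23.

[9] M. Hayashi, A. Dasgupta and N. A. Warsi, *Haar-Bayesian pure-state prediction under relative-entropy loss*, arXiv:2609.10072.

[10] U. Feige, P. Raghavan, D. Peleg and E. Upfal, SIAM J. Comput. **23**, 1001 (1994).

[11] M. Plesch and V. Bužek, Phys. Rev. A **81**, 032317 (2010).

[12] R. Blume-Kohout, S. Croke and M. Zwolak, Sci. Rep. **3**, 1800 (2013).

[13] M. Guţă, J. Kahn, R. Kueng and J. A. Tropp, *Fast state tomography with optimal error bounds*, arXiv:1809.11162.

[14] L. del Rio, J. Åberg, R. Renner, O. Dahlsten and V. Vedral, Nature **474**, 61 (2011).

[15] A. B. Boyd, D. Mandal and J. P. Crutchfield, arXiv:1708.03030; S. P. Loomis and J. P. Crutchfield, arXiv:2001.02258.

[16] R. F. Werner, Phys. Rev. A **58**, 1827 (1998).

[17] E. H. Lieb and J. P. Solovej, Commun. Math. Phys. **348**, 567 (2016).

[18] G. De Palma, D. Trevisan and V. Giovannetti, IEEE Trans. Inf. Theory **62**, 2895 (2016).

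## Appendix A: Counting excitations (almost) without timing them

The functions $L_r$ are nondecreasing, and induction on $r$ gives

$$L_r(\lambda x)\le\lambda L_r(x)\quad(\lambda\ge1),\qquad L_r(x)\le2L_r(\sqrt x).\tag{A1}$$

Moreover, if $y\ge1$ and $x$ is at most the $r$-fold exponential of $y$, then $L_r(x)\le y$.

Fix $\ell\ge0$ and put $r=\ell+1$. A *batch* consists of $n=2^m$ copies together with an orthonormal basis $e_0,\dots,e_{d-1}$. Write $\psi_i=\langle e_i|\psi\rangle$ and $\mu=n(1-|\psi_0|^2)$. For $1\le j\le r$ define

$$m_j=\min\{m,\ \lceil2L_{r+1-j}(n)\rceil+j\},\qquad n_j=2^{m-m_j}.$$

Since $2L_1(n)\ge m$, we have $n_r=1$.

### 1. The counter

We start with a classical machine that reads a word in $\{0,\dots,d-1\}^n$. Nonzero letters are excitations. Its state $\nu\in\mathbb N_0^{d-1}$ lists the excitations not yet reported, and $|\nu|$ is their number.

> **Algorithm 1 (delayed counter).** Set $\nu=0$. For $t=1,\dots,n$:
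>
> 1. Read a letter $i$. If $i\ne0$, increase $\nu_i$ by one.
> 2. If $j=|\nu|\ge1$ and $n_j$ divides $t$, output the *report* $\nu$ and reset $\nu=0$. Otherwise output a blank.

Because $n_r=1$, the state satisfies $|\nu|\le\ell$ between steps, so it takes at most $d_\ell$ values. Every $n_j$ divides $n$, so all excitations have been reported by the end of the batch.

**Lemma 4.** *There are instruments, independent of $\psi$ and using a $d_\ell$-level memory initialized in $|0\rangle$, whose outcomes on $\psi^{\otimes n}$ are distributed as the output of Algorithm 1 on independent letters with probabilities $|\psi_i|^2$. The memory is in $|0\rangle$ after each report and at the end of the batch.*

*Proof.* Let $C_t(y,\nu)$ be the number of words of length $t$ that produce the output sequence $y$ and the state $\nu$. The pair $(y,\nu)$ determines how often each letter occurred. Hence all these words $w$ have the same amplitude $\prod_s\psi_{w_s}$, which we denote by $\psi^{y,\nu}$. We show by induction that the unnormalized memory vector after the outcomes $y$ can be made equal to

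$$\sum_\nu\sqrt{C_t(y,\nu)}\ \psi^{y,\nu}\,|\nu\rangle.\tag{A2}$$

Write $(\nu,i)\to(\nu',x)$ if step $t+1$, started in state $\nu$ with letter $i$, outputs $x$ and ends in $\nu'$. Whenever $C_{t+1}(yx,\nu')>0$, define

$$|f_{\nu',x}\rangle=\sum_{(\nu,i)\to(\nu',x)}\sqrt{\frac{C_t(y,\nu)}{C_{t+1}(yx,\nu')}}\ |\nu\rangle|e_i\rangle .$$

These are unit vectors. Their supports are disjoint because the counter is deterministic. Put $K_x=\sum_{\nu'}|\nu'\rangle\langle f_{\nu',x}|$. Then $\sum_xK_x^\dagger K_x$ is a projector, and we complete the instrument with extra outcomes on its kernel.

The tensor product of (A2) with a fresh copy of $\psi$ equals

$$\sum_{\nu',x}\sqrt{C_{t+1}(yx,\nu')}\ \psi^{yx,\nu'}\,|f_{\nu',x}\rangle.$$

So the extra outcomes never occur, and $K_x$ produces (A2) at time $t+1$. The squared norm of (A2) is the classical probability of $y$. After a report, and at time $n$, only $\nu=0$ contributes. ∎

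### 2. Loss of a batch

At step $t$, for each $j$ such that $n_j$ divides $t$, we give every report of size $j$ the forecast

$$q(\nu)=2^{-m_j-j-1}(d-1)^{-j}.$$

The blank receives the remaining probability. For $\ell=0$ and $d=2$, every excitation is reported at once, and the step is a round of [1] with direction $e_0$ and $\epsilon_k=1/(4n)$.

**Lemma 5.** *The expected loss of a batch is at most $1+\mu\big(4L_r(n)+\ln(4d)\big)+3\mu^2$.*

*Proof.* Let $\pi_t$ be the total forecast of the reports at step $t$. There are at most $(d-1)^j$ reports of size $j$, and they are allowed at $2^{m_j}$ steps. Thus $\sum_t\pi_t\le\sum_j2^{-j-1}\le\frac12$. The forecast is therefore valid, and the blanks cost at most $2\sum_t\pi_t\le1$ in total.

A report of size $j$ costs at most $m_j+j\ln(4d)$. The sizes add up to the number of excitations, so the second term contributes $\mu\ln(4d)$ in expectation. Reports of size one contribute at most a further $\mu m_1\le4\mu L_r(n)$.

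Now let $1\le j<r$, and divide the batch into $2^{m_j}$ consecutive blocks of length $n_j$. In a report of size $j+1$, the last two excitations lie in the same block, since otherwise the first $j$ would already have been reported. If $m_j=m$, this is impossible. If $m_j<m$, the expected number of such reports is at most

$$2^{m_j}\binom{n_j}2\Big(\frac\mu n\Big)^2\le\frac{\mu^2}2\,2^{-m_j}.$$

In that case $2^{m_j}\ge2^je^{L_{r+1-j}(n)}\ge2^jL_{r-j}(n)$, while $m_{j+1}\le(j+4)L_{r-j}(n)$. The remaining expected cost is therefore at most $\frac{\mu^2}2\sum_{j\ge1}(j+4)2^{-j}=3\mu^2$. ∎

## Appendix B: Adaptive work extraction protocol

### 1. Learning from counts

We use the trace distance $\Delta(\phi,\psi)=\sqrt{1-|\langle\phi|\psi\rangle|^2}$. As in [6,7], we probe at a distance comparable to the current uncertainty and estimate the tangent component of the error. At constant accuracy we use the following known result.

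**Fact** ([13, Theorem 2], for pure states). *Measure $R$ copies of $\psi$ with the uniform POVM, that is, in independent Haar-random bases. The projected least-squares estimator $\hat\rho$ satisfies $\Pr[\|\hat\rho-\psi\|_1\ge\epsilon]\le\exp(2.2d-\epsilon^2R/480)$.*

Let $R=C_0d$, where $C_0$ is a sufficiently large universal integer.

> **Algorithm 2 (extraction with backtracking).** Start with any unit vector $\phi$ and level $i=0$. Repeat the following *stage*, in which $h=2^{-i}$.
>
> 1. If $i<8$, run $R$ batches of length one in independent Haar-random bases. Let $\chi$ be a pure state nearest to $\hat\rho$ in trace norm.
> 2. If $i\ge8$, put $n=4^i$, $a=h/\sqrt{d-1}$ and $b=\sqrt{1-a^2}$. Fix an orthonormal basis with $\langle\phi|e_0\rangle=\sqrt{1-h^2}$ and $\langle\phi|e_j\rangle=a$ for $j\ge1$. Run $R$ batches of length $n$, each in this basis rotated by an independent Haar-random unitary of $\phi^\perp$. Stop the stage as soon as more than $8R$ excitations have been reported. If it is not stopped, write $e_j=a\phi+bw_j$ in each batch, let $c_j$ be the count of letter $j$, and set
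> $$Y=\frac1{Rnab}\sum_{\text{batches}}\ \sum_{j\ge1}c_jw_j,\qquad \chi=\frac{\phi+Y}{\|\phi+Y\|}.$$
> 3. If the stage was not stopped and $\Delta(\chi,\phi)\le2h$, *accept*: replace $(\phi,i)$ by $(\chi,i+1)$. Otherwise *reject*: keep $\phi$ and replace $i$ by $\max\{0,i-1\}$.

A stage can stop early only at a report, so every batch starts with the memory in $|0\rangle$. For the analysis we let the algorithm run indefinitely.

Put $u=\Delta(\phi,\psi)/h$. Call a stage *good* if both of the following hold:

- If $u\le1$, the stage accepts.
- If the stage accepts, then $\Delta(\chi,\psi)\le h/2$.

**Lemma 6.** *Conditionally on the past, each stage is good with probability at least $1-\eta$, where $\eta=2^{-24}$.*

*Proof.* A stage that is not stopped and has $\Delta(\chi,\psi)\le h/2$ is good, by the triangle inequality. For $i<8$ we have $\Delta(\chi,\psi)\le\|\hat\rho-\psi\|_1$, so the Fact with $\epsilon=2^{-8}$ proves the claim.

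Let $i\ge8$, and imagine that all $R$ batches are completed. The stage is stopped exactly when the total count exceeds $8R$. Given the bases, Lemma 4 shows that this count is distributed as a sum of independent Bernoulli variables, so its variance is at most its mean. Since $\Delta(e_0,\phi)=h$, each batch has

$$(u-1)^2\le\mu\le(u+1)^2.\tag{B1}$$

By Chebyshev's inequality, except with probability $1/(4R)$, the stage is not stopped if $u\le1$ and is stopped if $u\ge5$. It remains to bound the error of $\chi$ when $u<5$.

Choose the phase of $\psi$ so that $\psi=\alpha\phi+z$ with $\alpha\ge0$ and $z\perp\phi$. Each $w_j$ is uniform on the unit sphere of $\phi^\perp$. Averaging over its phase gives

$$\mathbb E\big[\,|a\alpha+b\langle w_j|z\rangle|^2\,w_j\big]=ab\alpha\,\mathbb E\big[\langle w_j|z\rangle w_j\big]=\frac{ab\alpha}{d-1}\,z .$$

Thus $\mathbb E[Y]=\alpha z$. The norm of $\sum_jc_jw_j$ is at most the count of the batch. By (B1), that count has second moment at most $36+36^2=1332$. The batches are independent and $b^2\ge\frac12$, so

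$$\mathbb E\|Y-\alpha z\|^2\le\frac{1332}{Rn^2a^2b^2}\le\frac{2664\,h^2}{C_0}.$$

For large $C_0$ we have $1/(4R)\le\eta/2$, and $\|Y-\alpha z\|\le h/4$ except with probability $\eta/2$. In that case, using $1-\alpha\le\|z\|^2\le25h^2$ and $h\le2^{-8}$,

$$\Delta(\chi,\psi)\le\|\psi-\phi-Y\|\le2(1-\alpha)+h/4\le h/2 .\qquad∎$$

Let $i_s$ and $v_s$ be the values of $i$ and $\max\{1,u\}$ at the start of stage $s$. Let $J$ be the number of stages that begin within the first $N$ rounds, and put

$$I=\max\{8,\ 1+\log_4(N/R)\}\le C\ln(2+N/d).$$

A level $i>8$ is reached only after completing a stage with $R\,4^{i-1}$ copies. Hence $i_s\le I$ for $s\le J$, and all batches in those stages have $n\le4^8N$.

**Lemma 7.** *We have $\mathbb E[v_s^8]\le2$ for all $s$, and $\Pr[J>s]\le2^{-s}$ for all integers $s\ge2I$.*

*Proof.* Consider the potential $\Phi_s=i_s-2\lceil\log_2v_s\rceil$. Initially $v_1=1$ and $\Phi_1=0$.

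A good stage that accepts raises the level and gives $v_{s+1}=1$. A good stage that rejects has $u>1$, and hence $i_s\ge1$. It lowers both $i_s$ and $\lceil\log_2v_s\rceil$ by one. In either case,

$$v_{s+1}\le\max\{1,v_s/2\},\qquad\Phi_{s+1}\ge\Phi_s+1.$$

An arbitrary stage moves $\phi$ by at most $2h$. If it accepts, $v_{s+1}\le2(v_s+2)\le6v_s$ and the level rises. If it rejects, $v_{s+1}\le v_s$. In either case $\Phi_{s+1}\ge\Phi_s-5$.

Lemma 6 now gives

$$\mathbb E[v_{s+1}^8]\le1+(2^{-8}+6^8\eta)\,\mathbb E[v_s^8]\le1+\tfrac12\mathbb E[v_s^8],$$

which proves the first claim. If $J>s\ge2I$, then $\Phi_{s+1}\le I\le s/2$, so at least $s/12$ of the first $s$ stages were not good. A union bound over sets of stages bounds the probability of this by $2^s\eta^{s/12}=2^{-s}$. ∎

### 2. Cumulative dissipation

*Proof of the upper bounds in Theorems 1 and 3.* Since $L_{j+1}\le\max\{1,L_j-1\}$, replacing $\ell$ by $\min\{\ell,\lceil\ln N\rceil\}$ does not change $L_{\ell+1}(N)$. We make this replacement and use a memory of dimension $d_\ell$. As part of the first round, we measure the memory with a uniform forecast and reset it to $|0\rangle$. This costs

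$$\ln d_\ell\le\lceil\ln N\rceil\ln d\le Cd\ln(2+N/d)\ln d.$$

We then run Algorithm 2. The event $J\ge s$ is determined before stage $s$ begins. Losses are nonnegative, so cutting a stage short cannot increase its loss. Every batch has $\mu\le4v_s^2$, by (B1) or because $n=1$. By Lemma 5 and (A1), on the event $J\ge s$ the conditional expected loss of stage $s$ is at most $Cd\,(L_{\ell+1}(N)+\ln d)\,v_s^4$. Finally, the Cauchy–Schwarz inequality and Lemma 7 give

$$\sum_s\mathbb E\big[\mathbf 1_{J\ge s}\,v_s^4\big]\le\sum_s\sqrt{2\Pr[J\ge s]}\le CI .$$

This proves the upper bound of Theorem 3. For $d=2$ we have $d_\ell=\ell+1$, which gives that of Theorem 1. ∎

*Proof of the upper bound in Theorem 2.* Run Algorithm 2 with $d=2$ and $\ell=0$. Let $\xi_k$ indicate an excitation in round $k$, and let $p_k$ be its probability given the past and the chosen basis. In a batch of length $n$,

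$$\mathrm D(\psi\|\sigma_k)\le\frac1{2n}+p_k\ln(4^9N).$$

The conditional mean of $e^{-\xi_k}$ is at most $e^{-p_k/2}$, so $\exp\sum_k(p_k/2-\xi_k)$ is a supermartingale. By Markov's inequality, $\sum_{k\le N}p_k\le2\sum_{k\le N}\xi_k+2\ln(2/\delta)$ with probability at least $1-\delta/2$. Reports are immediate, so each stage contains at most $8R+1\le9R$ excitations. Therefore

$$\beta W_{\rm diss}(N)\le\tfrac12RJ+\big(18RJ+2\ln(2/\delta)\big)\ln(4^9N).$$

By Lemma 7, $J\le\lceil2I+\log_2(2/\delta)\rceil$ with probability at least $1-\delta/2$. Combining the two events proves the bound. ∎

## Appendix C: Lower bounds on the dissipation

In this appendix $\psi$ is Haar-random, and we condition on the agent's private randomness. We write $\Pi_k$ for the projector onto $\mathrm{Sym}^k(\mathbb C^d)$, so that $\mathbb E[\psi^{\otimes k}]=\Pi_k/d_k$. Entropies refer to states averaged over $\psi$.

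### 1. Reduction to the optimal cloner

Apply any instrument to $\psi^{\otimes k}$, producing a classical variable $X$ and a register $Q$ with at most $M$ levels. Let $A$ be a fresh copy, and let $\mathcal S_k(M)$ be the infimum of $S(A|QX)$ over all such instruments. The next lemma is an instance of the known link between work and conditional entropy [14,15].

**Lemma 8.** $\ \beta W_d^*(N,M)\ge\sum_{k=0}^{N-1}\mathcal S_k(M)$.

*Proof.* Let $X^k$ be the record after $k$ rounds. Gibbs' inequality gives $\mathbb E[\Lambda_N]\ge\sum_kH(X_k|X^{k-1})$. Given $X^{k-1}$, round $k$ applies the isometry $\sum_xK_x\otimes|x\rangle$ and then dephases $x$. Neither operation lowers the entropy, so

$$H(X_k|X^{k-1})+S(Q_k|X^k)\ge S(Q_{k-1}|X^{k-1})+S(A_k|Q_{k-1}X^{k-1}).$$

Sum over $k$. The memory starts maximally mixed, so $S(Q_0)\ge S(Q_N|X^N)$. ∎

Conditional entropy is concave, so revealing additional classical data can only lower it. We may thus assume that $X$ labels single Kraus operators $K_x:\mathrm{Sym}^k\to\mathbb C^M$. Outcome $x$ has probability $\operatorname{tr}(K_x^\dagger K_x)/d_k$. The conditional states of $Q$ and $QA$ are proportional to $K_xK_x^\dagger$ and $(K_x\otimes\mathbb 1)\Pi_{k+1}(K_x^\dagger\otimes\mathbb 1)$. Their nonzero spectra are those of

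$$\omega=\frac{K_x^\dagger K_x}{\operatorname{tr}K_x^\dagger K_x},\qquad \omega'=\frac{d_k}{d_{k+1}}\Pi_{k+1}(\omega\otimes\mathbb 1)\Pi_{k+1}=\frac1{k+d}\sum_{i=0}^{d-1}a_i^\dagger\,\omega\,a_i ,$$

where the $a_i^\dagger$ are bosonic creation operators. The map $\omega\mapsto\omega'$ is Werner's optimal cloner [16]. Consequently, $S(A|QX)$ is an average of the *entropy gain*

$$g(\omega)=S(\omega')-S(\omega)$$

over states of rank at most $M$. Pure inputs are treated in [17], and one-mode Gaussian channels with a prescribed input spectrum in [18]. We need the dependence on the rank.

Let $p_1\ge p_2\ge\cdots$ and $p_1'\ge p_2'\ge\cdots$ be the eigenvalues of $\omega$ and $\omega'$, with complete orthonormal eigenbases $u_s$ and $u_t'$. Define

$$T_{st}=\frac1{k+d}\sum_i|\langle u'_t|a_i^\dagger|u_s\rangle|^2,\qquad\kappa=\frac{d-1}{k+d}.$$

We have $\sum_ia_ia_i^\dagger=k+d$ on $\mathrm{Sym}^k$ and $\sum_ia_i^\dagger a_i=k+1$ on $\mathrm{Sym}^{k+1}$. Hence

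$$\sum_tT_{st}=1,\qquad\sum_sT_{st}=1-\kappa,\qquad p'_t=\sum_sp_sT_{st}.$$

Let $F(x,y)=x\ln(x/y)-x+y$, which satisfies $F(x,y)\ge(\sqrt x-\sqrt y)^2$. The three identities give

$$g(\omega)=\kappa+\sum_{s,t}T_{st}\,F(p_s,p'_t),\tag{C1}$$

where terms with $T_{st}=0$ are omitted. Every term is nonnegative.

### 2. Entropy gain at bounded rank

**Lemma 9.** *If $\operatorname{rank}\omega\le M$, then $g(\omega)\ge\kappa L_M(1/\kappa)/8$.*

*Proof.* Write $g=g(\omega)$ and $G=g/\kappa\ge1$, and pad the sequence $p$ with zeros.

We first show that the two spectra are close. For all $j$ and $j'$ we have $\sum_{s\le j,\,t\le j'}T_{st}\le\min\{j,j'\}$. Expanding $\sqrt p$ and $\sqrt{p'}$ as nonnegative combinations of indicators of initial segments gives $\sum T_{st}\sqrt{p_sp'_t}\le\sum_s\sqrt{p_sp'_s}$. With (C1), this yields

$$\sum_s\big(\sqrt{p_s}-\sqrt{p'_s}\big)^2\le\kappa+\sum_{s,t}T_{st}\big(\sqrt{p_s}-\sqrt{p'_t}\big)^2\le g .$$

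In particular,

$$p'_s\le2p_s+2g.\tag{C2}$$

Next we show that the spectrum cannot fall too quickly. Let $p_j>0$. The weight of $T$ crossing the cut at $j$ is

$$\sum_{s\le j<t}T_{st}\ge j-j(1-\kappa)\ge\kappa.$$

Each pair $s\le j<t$ has $F(p_s,p'_t)\ge p_j(\ln(p_j/p'_{j+1})-1)$. By (C1) and $p_j\le1$, we get $G\ge p_j\ln(p_j/p'_{j+1})$, that is,

$$p'_{j+1}\ge p_j\,e^{-G/p_j}.\tag{C3}$$

Now let $\tau_j=\sum_{s\ge j}p_s$, and suppose $\tau_j>0$. If $p_j\le\tau_j/2$, then $\tau_{j+1}\ge\tau_j/2$. Otherwise we combine (C2) with (C3). In both cases,

$$\max\{\tau_{j+1},g\}\ge\tfrac18\,\tau_j\,e^{-2G/\tau_j}.$$

In terms of $y_j=8G/\tau_j\ge8$, this reads

$$\min\{y_{j+1},8/\kappa\}\le8y_je^{y_j/4}\le e^{y_j}.$$

We have $y_1=8G$ and $y_{M+1}=\infty$. Take the first $j\le M$ with $y_{j+1}>e^{y_j}$. Then $8/\kappa\le e^{y_j}$, which is at most the $j$-fold exponential of $8G$. Hence $L_M(1/\kappa)\le8G$. ∎

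*Proof of the lower bound in Theorem 1.* For qubits, $\kappa=1/(k+2)$. Lemmas 8 and 9, together with (A1), give

$$\beta W_2^*(N,M)\ge\sum_{j=2}^{N+1}\frac{L_M(j)}{8j}\ge\frac{L_M(N)}{16}\ln\frac{N+2}{\sqrt N+1}\ge\frac{L_M(N)\ln N}{64}.\tag{C4}$$

Here we kept only the terms with $j\ge\sqrt N$ and used $N+2\ge N^{3/4}+N^{1/4}$. ∎

### 3. Higher dimensions

Lemma 9 spends one logarithm on each memory level. For $d>2$ we must show that a logarithm is spent only on each full layer of excitations.

Fix a basis of $\mathbb C^d$ whose vector with index $0$ is $\phi$. Label the occupation basis of $\mathrm{Sym}^k$ by the occupations $\nu\in\mathbb N_0^{d-1}$ of the other vectors. This places $\mathrm{Sym}^k$ and $\mathrm{Sym}^{k+1}$ in a common Fock space, with number operator $\hat n_\phi|\nu\rangle=|\nu|\,|\nu\rangle$. For $i\ge1$, $a_i^\dagger$ is the usual creation operator. On $\mathrm{Sym}^k$, $a_0^\dagger$ acts as $\sqrt{k+1-\hat n_\phi}$.

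**Lemma 10.** *For $d\ge2$ and $r\ge1$ there are $\gamma,B>0$, depending only on $d$ and $r$, with the following property. If a state $\omega$ on $\mathrm{Sym}^k$ has rank less than $d_r$, and $\operatorname{tr}(\omega\hat n_\phi)\le\gamma$ for some $\phi$, then*

$$g(\omega)\ge\frac{L_r(k+d)}{96B\,(k+d)}.$$

*Proof.* Choose $\theta>0$ with $\theta(1+\sqrt r)^r<d_r^{-1/2}$, and set $\gamma=\theta^2/2$. Choose $B\ge d$ with $(B-1)^{-1/2}+B^{-1}\le\theta$. In this proof, put $G=(k+d)g(\omega)\ge1$ and $\zeta=\sqrt{d/(k+d)}$.

The operator $Z=a_0^\dagger/\sqrt{k+d}$ satisfies $0\le Z\le\mathbb 1$ on $\mathrm{Sym}^k$, and

$$\operatorname{tr}\omega(\mathbb 1-Z)^2\le\operatorname{tr}\omega(\mathbb 1-Z^2)\le\zeta^2.$$

Thus $\|Z\omega Z-\omega\|\le2\zeta$ in operator norm. The remaining terms of $\omega'$ are positive with total trace at most $\zeta^2$, so $\|\omega'-\omega\|\le3\zeta$.

Define $x_0=2$ and $x_{j+1}=\exp(2BGx_j^3)$. Suppose, for a contradiction, that $x_r\le1/(3\zeta)$. Let $P_j$ project onto the eigenvectors of $\omega$ with eigenvalue at least $1/x_j$. Since $P_j\le x_j\omega$, we have $\|a_i^\dagger P_j\|\le\sqrt{2x_j}$ for $i\ge1$. We claim that

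$$\|(\mathbb 1-P_{j+1})\,a_i^\dagger P_j\|\le\theta/x_j\qquad(i\ge1,\ 0\le j<r).\tag{C5}$$

To see this, write $x=x_j$ and $y=\sqrt{x_{j+1}}$. Let $P'$ project onto the eigenvectors of $\omega'$ with eigenvalue at least $1/y$. If $p_s\ge1/x$ and $p'_t<1/y$, then

$$F(p_s,p'_t)\ge\frac{\ln(y/x)-1}x\ge(B-1)Gx^2.$$

So (C1) gives $\|(\mathbb 1-P')a_i^\dagger P_j\|\le(B-1)^{-1/2}/x$. Moreover,

$$\|(\mathbb 1-P_{j+1})P'\|\le y\,\|(\mathbb 1-P_{j+1})\omega'\|\le y\,(1/x_{j+1}+3\zeta)\le2/y.$$

The left side of (C5) is therefore at most $(B-1)^{-1/2}/x+2\sqrt{2x}/y$. Since $y\ge Bx^3$ and $2\sqrt{2x}\le x^2$, the claim follows.

We now construct $d_r$ independent vectors in the range of $\omega$. Let $\Gamma$ project onto $|\nu|\le r$. For $i\ge1$ we have $\Gamma a_i^\dagger=\Gamma a_i^\dagger\Gamma$, and this operator has norm at most $\sqrt r$. For each $\nu$ with $|\nu|=j\le r$, we find $v_\nu$ in the range of $P_j$ such that

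$$\|v_\nu\|\le x_j,\qquad\big\|\Gamma v_\nu-|\nu\rangle\big\|\le\theta(1+\sqrt r)^j.\tag{C6}$$

For $j=0$ take $v_0=P_0|0\rangle$. It satisfies (C6) because

$$1-\gamma\le\langle0|\omega|0\rangle\le1-\tfrac12\|(\mathbb 1-P_0)|0\rangle\|^2.$$

For $|\nu'|=j+1$, choose $\nu$ and $i$ such that $\nu'$ arises from $\nu$ by increasing $\nu_i$ by one, and set

$$v_{\nu'}=P_{j+1}a_i^\dagger v_\nu/\sqrt{\nu_i+1}.$$

Its norm is at most $x_j\sqrt{2x_j}\le x_{j+1}$. By (C5), its error is at most $\theta+\sqrt r\,\theta(1+\sqrt r)^j$, which proves (C6).

The $d_r$ vectors $\Gamma v_\nu$ each lie at distance less than $d_r^{-1/2}$ from the corresponding member of an orthonormal family. They are therefore linearly independent, and so are the $v_\nu$. This contradicts $\operatorname{rank}\omega<d_r$.

Hence $9d\,x_r^2>k+d$. The numbers $y_j=12BGx_j^3$ satisfy $y_0=96BG$, $y_{j+1}\le y_je^{y_j/2}\le e^{y_j}$ and $y_r\ge k+d$. It follows that $L_r(k+d)\le96BG$. ∎

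*Proof of the lower bounds in Theorem 3.* Take $r=\ell+1$. To meet the hypothesis of Lemma 10, we give the agent additional classical information. Measure $k'=k\lceil2d/\gamma\rceil$ further copies with the POVM $d_{k'}\phi^{\otimes k'}\,\mathrm d\phi$, and reveal the outcome $\phi$. This can only lower $S(A|QX)$.

The combined Kraus operators are $\sqrt{d_{k'}}\,K_x\otimes\langle\phi|^{\otimes k'}$, restricted to $\mathrm{Sym}^{k+k'}$. They still have rank at most $M<d_r$. The operator $\hat n_\phi$ is the sum of $\mathbb 1-\phi$ over all copies, and it commutes with $\Pi_{k+k'}$. The associated states therefore satisfy

$$\begin{aligned}\mathbb E\big[\operatorname{tr}(\omega_{x,\phi}\hat n_\phi)\big]&=\frac{d_{k'}}{d_{k+k'}}\int\operatorname{tr}\big[\Pi_{k+k'}(\mathbb 1^{\otimes k}\otimes\phi^{\otimes k'})\,\hat n_\phi\big]\,\mathrm d\phi\\&=k\,d_{k'}\int\big(1-|\langle\phi|\psi\rangle|^2\big)|\langle\phi|\psi\rangle|^{2k'}\,\mathrm d\phi\\&=k\Big(1-\frac{d_{k'}}{d_{k'+1}}\Big)=\frac{k(d-1)}{k'+d}\le\frac\gamma2 .\end{aligned}$$

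By Markov's inequality, Lemma 10 applies with probability at least $\frac12$. For the other outcomes $g\ge0$. Thus $\mathcal S_k(M)\ge c'_{d,\ell}L_r(k+2)/(k+2)$ for some $c'_{d,\ell}>0$, and we sum as in (C4).

For $M=1$ we recover the bound of [9] directly. If $\omega=|v\rangle\langle v|$, the nonzero spectrum of $\omega'$ is that of the Gram matrix

$$\frac{\delta_{ij}+\langle v|a_j^\dagger a_i|v\rangle}{k+d}.$$

The second term in the numerator is a positive semidefinite matrix of trace $k$. The spectrum is therefore majorized by $(k+1,1,\dots,1)/(k+d)$, and $g(\omega)\ge\kappa\ln(k+d)$. Comparison with an integral gives

$$\beta W_d^*(N,1)\ge(d-1)\sum_{j=d}^{N+d-1}\frac{\ln j}j\ge\frac{d-1}4\,\ln\Big(1+\frac Nd\Big)\ln\big(d(N+d)\big).$$

For $N\ge d$ this matches the upper bound. ∎

### 4. A lower bound in probability

*Proof of the lower bound in Theorem 2.* After $k-1$ rounds, the likelihood has the form $|\langle v|\psi^{\otimes(k-1)}\rangle|^2$. It is at most $\|\Pi_{k-1}v\|^2$, and its Haar average is $\|\Pi_{k-1}v\|^2/k$. The posterior density of $\psi$ is therefore at most $k$.

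Let $p_k$ be the infidelity between $\psi$ and the direction chosen in round $k$. Under the Haar measure, the infidelity with a fixed direction is uniform on $[0,1]$. Hence the event $\min\{p_k,1-p_k\}<1/(16k)$ has probability at most $1/8$.

The quantity $\mathrm D(\psi\|\sigma_k)$ is at least the binary entropy of $p_k$. Outside the above event it is therefore at least $w_k=\ln(16k)/(16k)$. By Markov's inequality, with probability at least $3/4$ the exceptional rounds carry at most half of $\sum_kw_k$. In that case

$$\beta W_{\rm diss}(N)\ge\tfrac12\sum_{k\le N}w_k\ge c\ln^2N.$$

This probability is an average over $\psi$, so it is at least $3/4$ for some $\psi$. ∎

## Appendix D: Cost of ancillas and erasure

We first recall the thermal routine of [1,2], written for a degenerate register with $n$ levels and a strictly positive forecast $q$. Let $q^{(0)}=q,\dots,q^{(T)}$ interpolate linearly between $q$ and the uniform distribution. At step $\tau$, the register is swapped with a thermal system whose energies are $-\beta^{-1}\ln q^{(\tau)}$, and the battery absorbs the energy difference. The first swap acts as a measurement of the register. If its outcome is $x$, the total work $W$ satisfies

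$$\beta W=\ln n+\ln q(x)+\sum_{\tau<T}\ln\frac{q^{(\tau+1)}(y_\tau)}{q^{(\tau)}(y_\tau)},$$

where the $y_\tau\sim q^{(\tau)}$ are independent. Each summand is $O(1/T)$ and has mean $O(1/T^2)$, so the sum vanishes in mean square as $T\to\infty$. The register ends maximally mixed.

To implement a round, the agent prepares a sufficiently large ancilla $E$ in a pure state, at Landauer cost $\beta^{-1}\ln\dim E$. The isometry $\sum_xK_x\otimes|x\rangle_{AE}$ extends to a unitary on $QAE$, which conserves energy by degeneracy. Running the routine on $AE$ then leaves the net gain $\beta^{-1}(\ln d+\ln q_k(x))$, as the model prescribes. Only $Q$ and the classical record pass to the next round. The protocol of Theorem 2 needs no ancilla.

The battery identifies $x$ when the entries of the forecast are positive and distinct. This can always be arranged by mixing $q_k$ with a generic distribution of weight $2^{-k}$. The added loss is at most $-\sum_k\ln(1-2^{-k})<2$.

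The record can be erased at the end, from the last outcome to the first. When $x_k$ is erased, the forecast $q_k$ can still be computed from the remaining record and the private randomness, which serves only as a control. Running the routine on the register holding $x_k$, and then resetting that register, costs $-\beta^{-1}\ln q_k(x_k)$ in total. Erasing the whole record therefore costs $\beta^{-1}\Lambda_N$, which doubles the loss.

Finally, the lower bounds of Theorems 1 and 3 do not depend on this implementation. Consider any machine that carries only an $M$-level register $Q$ and a finite classical register $X$ between rounds, both with degenerate Hamiltonians. For Haar-random $\psi$, the second law bounds its mean work in round $k$ by

$$\beta\,\mathbb E[\Delta W_k]\le\ln d+S(Q_kX_k)-S(Q_{k-1}X_{k-1}A_k).$$

If the machine is cyclic, the initial and final entropies of $QX$ agree. Summing over the rounds then shows that its mean work falls short of $\beta^{-1}N\ln d$ by at least $\beta^{-1}\sum_{k<N}\mathcal S_k(M)$, the quantity bounded in Appendix C.
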